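# Forced Fabrics: The Worst-Case Damping Cost of a Non-Finsler Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The designer of a fabric would like to choose its priority metric freely. The original stability theory takes the metric from a Finsler energy, and in return any positive damping gives convergence. Ratliff and Van Wyk proposed dropping that restriction and compensating with enough damping. We study how much is enough, in the worst case over geometric fabrics and potentials. We work on $\mathbb R^n$, $n\ge2$, with smooth, speed-independent metrics that satisfy uniform bounds.

Two numbers matter. The *stiffness* $\Lambda$ bounds the second derivative of the potential along the fabric's paths. The *skew* $\bar\sigma$ measures the misalignment between the metric and the conserved energy. For every metric, if the fabric conserves that metric's own kinetic energy, the critical damping rate is exactly $\bar\sigma\sqrt\Lambda$. Above it, velocity and gradient tend to zero along every trajectory. Below it, some fabric and some potential with a single critical point keep an open set of states moving forever. Below $\bar\sigma\sqrt\Lambda/(1+\bar\sigma)$, one example defeats all damping matrices of that strength at once.

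We also find the exact threshold for a constant metric paired with any constant quadratic energy. Finally, we give a planar example with straight paths, a convex quartic potential and a metric arbitrarily close to the identity, in which no bounded damping matrix prevents escape in finite time.

## I. Introduction

A geometric fabric supplies a network of roads and an energy that is conserved along them. A system metric decides how the robot responds when a force pushes on it. If the metric comes from the energy, the work done by a potential is exactly the kinetic energy gained, and any damper eventually stops the system.

If the metric is chosen independently, a force perpendicular to the motion can speed the system up. Sailboats work this way. The potential plays the role of the wind, the metric that of the sail, and the fabric that of the keel, which cancels sideways drift without doing work. Damping must then overcome a real source of energy. This paper measures that source.

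Our main result concerns
$$\ddot q=\tilde h(q,\dot q)-M(q,\dot q)^{-1}\partial\psi-\beta\dot q ,$$
where $M$ is any metric satisfying the conventions of Section I-B, and the geometric fabric $\tilde h$ conserves $\frac12\dot q^TM\dot q$. Suppose the second derivative of $\psi$ along unit-speed roads is at most $\Lambda$. Then the threshold for convergence over all such fabrics and potentials is
$$\beta_c=\sqrt\Lambda\,\sup_{u^TM(q,u)u=1}\Big\|\big(\tfrac12u^T\partial_{\dot q_i}M(q,u)\,u\big)_{i=1}^n\Big\|_{M^{-1}} .$$
This vanishes when $M$ is the tensor of a Finsler energy.

### A. Related work

Van Wyk et al. [2, Theorem IV.4] state convergence under any bounded positive definite damping when the metric is the tensor of the conserved Finsler energy. RMPflow [4] also obtains stability from an exact energy balance, by adding curvature terms to its velocity-dependent metrics.

The closest work is that of Ratliff and Van Wyk [1], motivated by the learned fabrics of [3]. Their Theorem IV.1 allows an arbitrary metric and asserts that some finite damping gives convergence. Its proof assumes that a certain residual is bounded, which can fail for non-Finsler metrics (Remark II.6). We replace that assumption with an explicit sufficient damping and prove lower bounds that match it. We know of no earlier lower bound on the damping that such metrics require.

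Several of our tools are classical. Adding $\partial\psi^T\dot q$ to the energy is standard for damped gradient systems [5, 6]. Compatibility between a velocity-dependent metric and its kinetic energy is studied as regularity in generalized Lagrange geometry [7]. Lemma II.3 is a form of the Shisha–Mond inequality [8]. A difference of square roots also appears in the circle criterion [9] for an oscillator with varying stiffness, and in friction conditions for contraction of Langevin dynamics with convex potentials [10]. Our constructions use a sliding variable and a Chetaev function [9], Moser's path method [11], and the mechanisms of parametric pumping and circulatory instability [12].

### B. A note on notation

We work on $\mathbb R^n$ with $n\ge2$. HD$k$ means positively homogeneous of degree $k$ in $\dot q$. Energies, metrics and fabrics are smooth for $\dot q\neq0$.

An *energy* $\mathcal L$ is an HD2 function, and a *metric* $M$ is an HD0 symmetric matrix. We assume that on $\{|\dot q|=1\}$ both are uniformly positive and are bounded together with their first two derivatives. Convexity of $\mathcal L$ is never needed, so $\frac12\dot q^TM\dot q$ is always an energy. We call it the metric's *own energy*.

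A *geometric fabric* is an HD2 system $\ddot q=\tilde h$ that conserves $\mathcal L$. A *potential* is a smooth $\psi\ge0$ whose Hessian is bounded on each sublevel set. The forced system is
$$\ddot q=\tilde h-M^{-1}(\partial\psi+B\dot q).\tag{1}$$
*Scalar damping* at rate $\beta>0$ means $B=\beta M$.

A trajectory has locally Lipschitz velocity and satisfies (1) almost everywhere. At $\dot q=0$ the metric may take any value within its uniform bounds. A trajectory *converges* if $\dot q\to0$ and $\partial\psi\to0$. For a coercive potential with isolated critical points, $q$ then tends to one of them.

Throughout,
$$g=\partial\psi,\quad A=M^{-1},\quad s=\sqrt{2\mathcal L},\quad u=\dot q/s,\quad p=\partial_{\dot q}\mathcal L(q,u),\quad \|y\|_A^2=y^TAy .$$
Euler's identity gives $p^Tu=1$.

### C. Overview

Section II defines stiffness and skew and gives a sufficient damping in Theorem II.5. Section III contains the main construction, Theorem III.2, which builds a trap around any state with nonzero skew. Corollary III.4 combines the two into exact thresholds.

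Section IV treats other pairings of metric and energy, when the damping is large relative to the potential's gradient. There we obtain the exact threshold for Riemannian pairs, and the threshold within a factor $\sqrt{10}$ for any metric paired with the Euclidean energy. Section V gives explicit examples with straight roads and convex potentials.

## II. The Damping That Suffices

The fabric and the potential enter our bounds through a single number.

**Definition II.1 (Stiffness).** The pair $(\tilde h,\psi)$ has *stiffness at most* $\Lambda>0$ if, at every state,
$$\dot q^T\partial^2\psi\,\dot q+g^T\tilde h\le\Lambda s^2 .$$

The left side is $\ddot\psi$ along the unforced fabric. For straight roads and the Euclidean energy, the condition is $\partial^2\psi\preceq\Lambda I$. If all data are periodic in $q$, as for a robot with revolute joints, the stiffness is automatically finite.

Next we compare the energy's momentum $p$ with the metric's momentum $Mu$.

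**Definition II.2 (Mismatch and skew).** For $m>0$, the *mismatch* at a state is $D_m=\|p-mMu\|_A$. The *skew* is $\sigma=\min_mD_m$, and $\bar\sigma$ is its supremum over all states.

Put $\mu=1/(u^TMu)$ and $\nu=\|p\|_A^2$. Expanding the square gives
$$D_m^2=\sigma^2+\frac{(m-\mu)^2}{\mu},\qquad \sigma^2=\nu-\mu.\tag{2}$$
The covector $r=\mu Mu-p$ satisfies
$$r^Tu=0,\qquad r^TAr=\sigma^2,\qquad r^TAp=-\sigma^2.\tag{3}$$
So the force $-r$ does no mechanical work, yet it raises $s$ at rate $\sigma^2$.

**Lemma II.3.** Let $\mathcal L$ be a Finsler energy with tensor $M_{\mathcal L}=\partial^2_{\dot q\dot q}\mathcal L$. At any state where the eigenvalues of $M^{-1}M_{\mathcal L}$ lie in $[a,b]\subset(0,\infty)$,
$$D_{\sqrt{ab}}\le\sqrt b-\sqrt a .$$
If both matrices are independent of velocity at $q$, and $a,b$ are the extreme eigenvalues there, then $\max_u\sigma(q,u)=\sqrt b-\sqrt a$.

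*Proof.* Choose linear coordinates in which $M_{\mathcal L}=I$ and $A=\operatorname{diag}(\lambda_i)$ at the state. Then $p=u$, $|u|=1$, and
$$D_m^2=\sum_iu_i^2\big(\sqrt{\lambda_i}-m/\sqrt{\lambda_i}\big)^2 .$$
For $m=\sqrt{ab}$, each bracket has absolute value at most $\sqrt b-\sqrt a$, with equality when $\lambda_i\in\{a,b\}$.

For the second claim, rotate $u$ between the two extreme eigenvectors. Then $\mu$ moves from $a$ to $b$. When it equals $\sqrt{ab}$, Equation (2) gives $\sigma=D_{\sqrt{ab}}=\sqrt b-\sqrt a$. ∎

The next lemma is the usual gradient bound for nonnegative functions, applied along a road.

**Lemma II.4.** If the stiffness is at most $\Lambda$, then $|g^T\dot q|\le s\sqrt{2\Lambda\psi}$ at every state.

*Proof.* The unforced motion through the state has constant $s$, so it exists for all $t\in\mathbb R$. Along it,
$$0\le\psi(q(t))\le\psi+t\,g^T\dot q+\tfrac12\Lambda s^2t^2 .$$
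The discriminant of this quadratic in $t$ is therefore nonpositive. ∎

**Theorem II.5 (Sufficient damping).** Suppose $D_m\le\Delta$ at every state, for some constant $m>0$, and the stiffness is at most $\Lambda$. Under scalar damping with $\beta>\Delta\sqrt\Lambda$, every trajectory converges.

*Proof.* Since the fabric conserves $\mathcal L$,
$$\dot{\mathcal L}=-s\,p^TAg-\beta s^2.\tag{4}$$
Adding $m\dot\psi=s(mMu)^TAg$ and applying Cauchy–Schwarz gives the first inequality below. Definition II.1 gives the second.
$$\dot{\mathcal L}+m\dot\psi\le\Delta s\|g\|_A-\beta s^2,\qquad \ddot\psi+\beta\dot\psi\le\Lambda s^2-\|g\|_A^2.\tag{5}$$
Define
$$V=\mathcal L+m\psi+\frac{\beta}{2\Lambda}\big(\dot\psi+\beta\psi\big).$$
By (5), almost everywhere,
$$\dot V\le\Delta s\|g\|_A-\frac\beta2\Big(s^2+\frac{\|g\|_A^2}{\Lambda}\Big)\le-\frac{\beta-\Delta\sqrt\Lambda}{2}\Big(s^2+\frac{\|g\|_A^2}{\Lambda}\Big).\tag{6}$$
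Lemma II.4 gives $\frac{\beta}{2\Lambda}|\dot\psi|\le\frac{s^2}4+\frac{\beta^2}{2\Lambda}\psi$, so $V\ge\frac12\mathcal L+m\psi\ge0$.

Hence $s$ and $\psi$ stay bounded, the trajectory does not blow up, and $s^2$ and $|g|^2$ are integrable in time. By Lemma II.4, $g$ is bounded. So are $\dot{\mathcal L}$ and $\dot g=\partial^2\psi\,\dot q$. Thus $s^2$ and $|g|^2$ are Lipschitz in time and integrable, and they tend to zero. ∎

**Remark II.6.** The proof of [1, Theorem IV.1] uses $\frac12\dot q^TM\dot q+\psi$ as its Lyapunov function. For system (1), the residual that it assumes bounded contains $\frac12\dot q^T\dot M\dot q/(\dot q^TM\dot q)$. But $\dot M$ depends on $\ddot q$. With $r$ and $s$ computed from the metric's own energy, this quotient contains the term $r^TAg/s$, which is unbounded as $s\to0$ wherever $r^TAg\ne0$. In (6), this effect is absorbed by the $\|g\|_A^2$ term.

## III. The Damping That Is Necessary

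We now turn any nonzero skew into perpetual motion around a small circle. On a short arc the system sails slightly uphill, and on the rest it descends. The first lemma lets us prescribe the gradient's direction along the circle without creating extra critical points.

**Lemma III.1 (Warping a bowl).** Let $\Gamma(\theta)$ be a regularly parameterized round circle in an open ball $U$, and let $y(\theta)$ be a smooth covector field along it. Suppose $y^T\Gamma'$ has exactly two zeros, both simple, and at both zeros $y$ is positive on the outward radial direction. Then there are a point $q_*$ and a diffeomorphism $F$, equal to the identity outside $U$, such that
$$\psi(q)=\sqrt{1+|F(q)-q_*|^2}$$
satisfies $\partial\psi=wy$ along $\Gamma$ for a smooth function $w>0$.

*Proof.* Use tubular coordinates $(\theta,z)$, $z\in\mathbb R^{n-1}$, where $z_1$ is the outward radial displacement. Place $q_*$ in the open disc bounded by $\Gamma$, away from its center, and let $\psi_*=\sqrt{1+|q-q_*|^2}$. Along $\Gamma$ we have $\partial_{z_1}\psi_*>0$, and $\partial_\theta\psi_*$ has exactly two zeros, both simple.

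Choose an isotopy $S_\lambda$ of the circle, with $S_0$ the identity, such that $S_1$ carries the arc $\{y^T\Gamma'>0\}$ onto the arc $\{\partial_\theta\psi_*>0\}$. Let $\varphi(z)\in[0,1]$ be a cutoff equal to $1$ near $z=0$. Compose $\psi_*$ with the diffeomorphism $(\theta,z)\mapsto(S_{\varphi(z)}\theta,z)$, and call the result $\psi_0$. Along $\Gamma$ we still have $\partial_{z_1}\psi_0>0$, and $w=\partial_\theta\psi_0/(y^T\Gamma')$ is smooth and positive.

Add to $\psi_0$ a term linear in $z$ to obtain a function $\psi_1$ near $\Gamma$ with $\partial\psi_1=wy$ on $\Gamma$. Let $\psi_\lambda=(1-\lambda)\psi_0+\lambda\psi_1$ for $\lambda\in[0,1]$. Its gradient does not vanish on $\Gamma$: the tangential component vanishes at only two points, and there the radial component is positive. So
$$Z_\lambda=-(\psi_1-\psi_0)\,\frac{\partial\psi_\lambda}{|\partial\psi_\lambda|^2}$$
is smooth near $\Gamma$ and zero on $\Gamma$. Cut it off inside $U$. Its flow $F_\lambda$ fixes $\Gamma$, and $\frac{d}{d\lambda}(\psi_\lambda\circ F_\lambda)=0$ near $\Gamma$. Hence $\psi=\psi_0\circ F_1^{-1}$ equals $\psi_1$ near $\Gamma$ and has the required form. ∎

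In the next theorem, dampers are arbitrary measurable functions of time. This covers feedback laws with or without memory, including those designed with full knowledge of the fabric and the potential.

**Theorem III.2 (Traps).** Fix an energy and a metric. Let $(q_0,u_0)$ be a unit-speed state with skew $\sigma_0>0$, let $\mu_0=\mu(q_0,u_0)$, and let $U$ be an open ball about $q_0$. Consider either of two cases:

- **(a)** dampers $B=\beta'(t)M$ with $0\le\beta'(t)\le\beta$, and a number $0<\rho<\sigma_0$;
- **(b)** symmetric dampers with $0\preceq B(t)\preceq\beta M$, and a number $0<\rho<\sigma_0/(1+\sigma_0/\sqrt{\mu_0})$.

There is a coercive potential, with bounded gradient and exactly one critical point, for which the following holds. For every sufficiently large $\beta$ there are a geometric fabric conserving $\mathcal L$, with stiffness at most $\beta^2/\rho^2$, and a nonempty open set $\mathcal T$ of states. Under every damper in the class, every trajectory starting in $\mathcal T$ stays in $U$ forever, with speed bounded away from zero.

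*Proof.* **Step 1: what the damper can do.** Write $AB\dot q=\beta s\,x$. In case (a), $x$ lies in the segment $X=[0,1]u$. In case (b), the matrix $AB/\beta-\frac12I$ is $M$-self-adjoint with spectrum in $[-\frac12,\frac12]$, so $x$ lies in
$$X=\{x:\|x-u/2\|_M\le\|u\|_M/2\}.$$
Let $\chi=\max_Xp^Tx$ and $\omega=\max_Xr^Tx$. In case (a), $\chi=1$ and $\omega=0$. In case (b), Equations (2) and (3) give
$$\chi=\tfrac12\Big(1+\sqrt{1+\sigma^2/\mu}\Big),\qquad \omega=\frac{\sigma}{2\sqrt\mu},\qquad \chi+\omega\le1+\frac{\sigma}{\sqrt\mu}.$$
In both cases $\chi$ is smooth, and the hypothesis on $\rho$ implies
$$\chi(\chi+\omega)/\sigma^2<\rho^{-2}\quad\text{at }(q_0,u_0).\tag{7}$$

**Step 2: the potential.** By (3), the vector $r(q_0,u_0)$ is nonzero and orthogonal to $u_0$. Take a round circle $\Gamma\subset U$ through $q_0$ with tangent $u_0$ and outward radius pointing along this vector. Parameterize it so that $\Gamma(0)=q_0$, $\Gamma'(0)=u_0$ and $2\mathcal L(\Gamma,\Gamma')=1$. In this step, everything is evaluated at $(\Gamma,\Gamma')$.

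For $\alpha\ge0$, define
$$\tau_\alpha=\sigma^2+(1-\alpha)\mu,\qquad C_\alpha=\alpha\Big(\frac{\sigma^2\chi^2}{\tau_\alpha^2}+\frac{\omega\chi}{\tau_\alpha}\Big).$$
These will measure the thrust and the stiffness it costs. We need
$$\tau_\alpha>0\quad\text{and}\quad C_\alpha<\rho^{-2}.\tag{8}$$
For $\alpha=0$, (8) holds on the whole circle. By (7), it holds for $\alpha=1$ at $\theta=0$. By continuity it holds for some $\alpha_1>1$ on a short arc about $\theta=0$. By monotonicity in $\alpha$, it then holds on that arc for all $\alpha\in[0,\alpha_1]$. Shorten the arc so that $r$ is positive on the outward radius throughout it.

Choose a smooth bump $\alpha(\theta)\in[0,\alpha_1]$, supported in the arc, that meets the level $1$ exactly twice and transversally. Apply Lemma III.1 to $y=\alpha r+(\alpha-1)p$, for which $y^Tu=\alpha-1$. We obtain a coercive potential with one critical point, bounded gradient and bounded Hessian, such that $g=wy$ along $\Gamma$. By (2) and (3),
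$$-p^TAg=w\tau_\alpha,\qquad r^TAg=w\sigma^2,\qquad g^T(I-up^T)=w\alpha\,r^T.\tag{9}$$
Choose $\eta\in(0,1)$ so that $C_\alpha/(1-\eta)^2<\rho^{-2}$ on the whole circle, and put
$$f(\theta)=(1-\eta)\,w\tau_\alpha/\chi>0 .$$
The speed will stay above $f/\beta$.

**Step 3: coordinates.** Use tubular coordinates $(\theta,z)$ about $\Gamma$. On states with $\dot\theta>0$, define the HD0 function
$$e=z+\dot z/\dot\theta\in\mathbb R^{n-1}.$$
Then $(\theta,z,e,s)$ are coordinates on these states, and $(\theta,z,e)$ determine $(q,u)$. The map $\Pi=\partial_{\dot q}e(q,u)$ is onto $\mathbb R^{n-1}$, and its kernel is spanned by $u$. Let $E$ be the inverse of its restriction to $\ker p^T$. Then
$$p^TE=0,\qquad \Pi E=I,\qquad E\Pi=I-up^T.$$

Let $\tilde h_0=-(\partial_q\mathcal L^T\dot q/s^2)\,\dot q$ be the energized straight-line fabric. With our potential it has finite stiffness $\Lambda_0$. For a smooth, compactly supported $k(\theta,z,e)\in\mathbb R^{n-1}$, set
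$$\tilde h=\tilde h_0+\beta^2s^2Ek .$$
This is HD2, and it conserves $\mathcal L$ because $p^TE=0$. With $\gamma=E^Tg$, its stiffness is at most
$$\Lambda_0+\beta^2\sup\gamma^Tk.\tag{10}$$
Writing $\lambda=1/(\beta s)$, the forced system gives
$$\dot z=\dot\theta\,(e-z),\qquad \dot s=-p^TAg-\beta s\,p^Tx,\tag{11}$$
$$\dot e=s\Big[\kappa+\beta^2\big(k-\Pi(\lambda^2Ag+\lambda x)\big)\Big].\tag{12}$$
Here $\kappa=(\partial_qe)u+\Pi\tilde h_0(q,u)$ depends only on $(\theta,z,e)$.

**Step 4: the keel.** When $\beta s\ge f$, the load that $k$ must resist in (12) lies in the compact set
$$Y(\theta,z,e)=\big\{\Pi(\lambda^2Ag+\lambda x):\ 0\le\lambda\le1/f(\theta),\ x\in X\big\}.$$
This set varies continuously and does not depend on $\beta$. At $z=e=0$, Equation (9) shows that every $\ell\in Y$ satisfies
$$\gamma^T\ell=w\alpha\,r^T(\lambda^2Ag+\lambda x)\le\alpha\big(w^2\sigma^2\lambda^2+w\omega\lambda\big)\le\frac{C_\alpha}{(1-\eta)^2}<\rho^{-2}.\tag{13}$$

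Fix $\theta$ and a unit vector $\hat e\in\mathbb R^{n-1}$. Take a minimizer of $\hat e^T\ell$ on $Y(\theta,0,0)$ and move it slightly in the direction $-\hat e$. By (13), this gives a vector $K$ with
$$\gamma^TK<\rho^{-2},\qquad \hat e^T(K-\ell)<0\quad\text{for all }\ell\in Y(\theta,0,0).$$
These conditions are convex in $K$ and open in $(\theta,\hat e)$. A partition of unity therefore gives a smooth choice $K(\theta,\hat e)$.

At $z=e=0$ we also have $-p^TAg-\chi f=\eta w\tau_\alpha>0$. By compactness, there are $\epsilon>0$ and $\delta\in(0,\rho^{-2})$ such that the tube $|z|\le3\epsilon$ lies in $U$ and
$$\gamma^TK\le\rho^{-2}-\delta,\qquad \hat e^T(K-\ell)\le-\delta,\qquad -p^TAg-\chi f\ge\delta\tag{14}$$
for all $\theta$, all unit $\hat e$, all $|z|,|e|\le3\epsilon$ and all $\ell\in Y(\theta,z,e)$.

Let $\varphi(z,e)\in[0,1]$ be smooth, compactly supported in $\{|z|<3\epsilon,\ 0<|e|<3\epsilon\}$, and equal to $1$ near $\{|z|\le2\epsilon,\ |e|=\epsilon\}$. Set
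$$k=\varphi(z,e)\,K(\theta,e/|e|).$$
None of these choices depends on $\beta$. By (10) and (14), the stiffness is at most $\beta^2/\rho^2$ once $\beta^2\ge\Lambda_0/\delta$.

**Step 5: invariance.** Let
$$\mathcal T=\{|z|<2\epsilon,\ \ |e|<\epsilon,\ \ \beta s>f(\theta)\}.$$
We check its three boundary faces using (11), (12) and (14).

1. On $|z|=2\epsilon$, we have $z^T\dot z\le-2\epsilon^2\dot\theta<0$.
2. On $|e|=\epsilon$, we have $\frac{d}{dt}|e|\le s(|\kappa|-\beta^2\delta)$, which is negative for large $\beta$.
3. On $\beta s=f$, we have $\dot s\ge\delta$ and $\dot\theta=O(1/\beta)$. So $\frac{d}{dt}(s-f/\beta)\ge\delta-O(\beta^{-2})$, which is positive for large $\beta$.

The inequalities are strict and uniform in $x\in X$, so they persist near each boundary point. A trajectory therefore has no first exit time. By (11), $s$ cannot blow up in finite time. The trajectory stays in $\mathcal T$ forever, with $s\ge\min f/\beta$. ∎

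The requirement that $\beta$ be large is only a choice of time unit. Replacing $q(t)$ by $q(ct)$ leaves the fabric and metric unchanged and replaces $(\psi,\Lambda,\beta)$ by $(c^2\psi,c^2\Lambda,c\beta)$. Only the ratio $\beta/\sqrt\Lambda$ matters.

**Definition III.3 (Critical ratio).** The *critical ratio* $\rho_c(\mathcal L,M)$ is the infimum of those $\rho>0$ with the following property. For every $\Lambda>0$, and every geometric fabric and potential with stiffness at most $\Lambda$, scalar damping at any rate $\beta\ge\rho\sqrt\Lambda$ makes all trajectories converge.

**Corollary III.4 (Exact thresholds).** For every energy and metric,
$$\bar\sigma=\sup_{q,u}\min_mD_m\ \le\ \rho_c\ \le\ \inf_m\sup_{q,u}D_m .$$
In particular:

1. If $\mathcal L$ is the metric's own energy, then
$$\rho_c=\bar\sigma=\sup_{q,u}\Big\|\big(\tfrac12u^T\partial_{\dot q_i}M\,u\big)_{i=1}^n\Big\|_A .$$
Moreover, if $0<\beta<\bar\sigma\sqrt\Lambda/(1+\bar\sigma)$, a single fabric and potential with stiffness at most $\Lambda$ defeat all dampers $0\preceq B\preceq\beta M$.
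2. If $M$ and $M_{\mathcal L}$ are constant positive definite matrices, then $\rho_c=\sqrt b-\sqrt a$, where $a$ and $b$ are the extreme eigenvalues of $M^{-1}M_{\mathcal L}$.
3. Among all Finsler energies and metrics for which the spectrum of $M^{-1}M_{\mathcal L}$ stays in $[a,b]$, the largest value of $\rho_c$ is $\sqrt b-\sqrt a$.

*Proof.* The two bounds are Theorems III.2(a) and II.5. For the metric's own energy, $\mu\equiv1$, so $D_1=\sigma$ and the bounds coincide. The formula follows from $p_i=(Mu)_i+\frac12u^T\partial_{\dot q_i}M\,u$. The claim about damping matrices is Theorem III.2(b), after rescaling time. Items 2 and 3 follow from Lemma II.3. ∎

## IV. Pairing a Metric with Another Energy

For a general pair, the two bounds of Corollary III.4 can differ, because $\mu$ can vary with both position and direction. Variation with position stops mattering when the damping is large relative to the potential's gradient.

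**Definition IV.1 (High-damping ratio).** Let $G=\sup|\partial\psi|$. Define $\rho_\infty(\mathcal L,M)$ as the infimum of those $\rho>0$ for which there is a constant $C_0=C_0(\mathcal L,M,\rho)>0$ such that the property in Definition III.3 holds under the extra condition $\beta^2\ge C_0G$.

**Proposition IV.2.** Let $\bar\Delta=\sup_q\min_m\max_uD_m$. Then $\bar\sigma\le\rho_\infty\le\bar\Delta$.

*Proof.* Theorem III.2 keeps the potential fixed as $\beta\to\infty$, which gives the lower bound.

For the upper bound, fix $\bar\Delta<\Delta<\rho$. By (2), the minimizing $m$ at each $q$ lies between $\inf\mu$ and $\sup\mu$. The mismatch is convex in $m$, and it is uniformly continuous in $q$, uniformly over directions. Interpolating the minimizers from a fine grid with a partition of unity gives a bounded function $m(q)>0$, with bounded gradient, such that $D_{m(q)}\le\Delta$ everywhere.

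We may assume $G>0$, and we may increase $\Lambda$ to $\beta^2/\rho^2$. Set
$$j(q)=\frac1{m(q)+\rho^2/2},\qquad V=\psi+j(q)\Big(\mathcal L+\frac{\rho^2}{2\beta}\dot\psi\Big).$$
The inequalities (5) hold pointwise with $m=m(q)$. The computation in (6), together with the term from differentiating $j$, gives
$$\dot V\le-\frac{j\beta}{2}\Big(1-\frac\Delta\rho\Big)\Big(s^2+\frac{\|g\|_A^2}{\Lambda}\Big)+C_1s^2\Big(s+\frac G\beta\Big).$$
By (4), eventually $s\le C_2G/\beta$. Here $C_1$ and $C_2$ depend only on $\mathcal L$, $M$ and $\rho$. If $\beta^2\ge C_0G$ with $C_0$ large, the last term is eventually absorbed by half of the negative term.

Since $s$ and $g$ are bounded, so is $V-\psi$. Thus $V$ is bounded below and $\psi$ stays bounded. The proof ends as in Theorem II.5. ∎

Variation with direction does matter, even without skew. The system can fall into a pit while it is light and climb out while it is heavy.

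**Proposition IV.3 (Pumping).** Let $\mathcal L=\frac12|\dot q|^2$. For any point $q_0$ and unit vectors $u_\pm$, put $\nu_\pm=\nu(q_0,u_\pm)$. Then $\rho_\infty\ge\frac12(\sqrt{\nu_+}-\sqrt{\nu_-})$.

*Proof.* Take $q_0=0$ and $0<\beta<\frac12(\sqrt{\nu_+}-\sqrt{\nu_-})$. After a small perturbation, $u_-\ne-u_+$. It suffices to build a nonconstant periodic trajectory with a stiffness bound arbitrarily close to $1$ and with $G$ arbitrarily small.

For small $\delta$, choose a smooth nondecreasing $F$ that is zero on $[0,\delta]$ and constant on $[1,\infty)$, with $F''\le1$ and $F(1)\to\frac12$ as $\delta\to0$. The pit $\psi_0=R^2F(|q|/R)$ has Hessian at most $I$ and gradient at most $R$.

Let $\Gamma$ be a smooth embedded loop, parameterized by arc length. It enters the ball $|q|\le R$ radially with direction $u_+$, rounds the corner within $|q|<\delta R$, leaves radially with direction $u_-$, and closes up outside the ball. Let $\theta_{\rm in}<\theta_0<\theta_{\rm out}$ mark the entry, a point of the turn, and the exit. We can arrange $\theta_{\rm out}-\theta_{\rm in}\le2R$.

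Choose a compactly supported smooth $\psi_1\ge0$ whose gradient along $\Gamma$ is tangent to $\Gamma$, with $(\psi_1\circ\Gamma)'$ positive on $(\theta_0,\theta_{\rm out})$ and negative off $[\theta_0,\theta_{\rm out}]$. For small $\eta>0$, put $\psi=\psi_0+\eta\psi_1$ and $\phi=\psi\circ\Gamma$. Then $g=\phi'\Gamma'$ along the loop, and (4) becomes
$$(s^2)'=-2\nu\phi'-2\beta s.\tag{15}$$

The function $\Phi(\theta)=2\int_{\theta_0}^\theta\nu\phi'$ is nonnegative on $[\theta_{\rm in},\theta_{\rm out}]$. Taking $\delta$ and $R$ small, and then $\eta$ small, makes $\Phi(\theta_{\rm in})/R^2$ close to $\nu_+$ and $\Phi(\theta_{\rm out})/R^2$ close to $\nu_-$. So we can ensure
$$N_0:=\sqrt{\Phi(\theta_{\rm in})}-2\beta R>\sqrt{\Phi(\theta_{\rm out})}.$$

Start (15) at the exit with $s>0$ and follow it for one lap. It cannot reach $s=0$ where $\phi'<0$. Inside the ball, $N=\sqrt{s^2+\Phi}$ satisfies $N'=-\beta s/N\ge-\beta$, so $N\ge N_0$. On $[\theta_0,\theta_{\rm out}]$ this gives
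$$s^2\ge s_-^2:=N_0^2-\Phi(\theta_{\rm out})>0 .$$
Also $s'<0$ whenever $s$ is large. The return map therefore sends some interval $[s_-,s_+]$ continuously into itself, and it has a fixed point.

Along the resulting periodic motion, (15) says that $\ddot q+Ag+\beta\dot q$ is orthogonal to $\dot q$. It is therefore orthogonal to $g$. Extend this vector from the embedded curve $(\Gamma,\Gamma')$ to an HD2 field $\tilde h$ orthogonal to $\dot q$. Cut the field off so close to that curve that $g^T\tilde h\le\eta s^2$. This is a geometric fabric, and the periodic motion solves (1). The stiffness is at most $1+O(\eta)$, and $G\le R+O(\eta)$. ∎

**Theorem IV.4.**

1. Suppose $\mathcal L$ is Riemannian and $M$ depends only on position. Let $a(q)$ and $b(q)$ be the extreme eigenvalues of $M^{-1}M_{\mathcal L}$. Then $\rho_\infty=\sup_q\big(\sqrt{b(q)}-\sqrt{a(q)}\big)$.
2. For the Euclidean energy and any metric, $\bar\Delta/\sqrt{10}\le\rho_\infty\le\bar\Delta$. If $M$ is independent of position, the same bounds hold for $\rho_c$.

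*Proof.* In the first case, Lemma II.3 shows that the two bounds of Proposition IV.2 coincide.

In the second, fix $q$, and let $\mu_\pm$ and $\nu_\pm$ be the extreme values over $u$. By (2), $\sqrt\nu-\sigma\le\sqrt\mu\le\sqrt\nu$. Propositions IV.2 and IV.3 then give
$$\sqrt{\mu_+}-\sqrt{\mu_-}\le\sqrt{\nu_+}-\sqrt{\nu_-}+\bar\sigma\le3\rho_\infty .$$
With $m=\sqrt{\mu_+\mu_-}$, Equation (2) gives
$$D_m^2\le\bar\sigma^2+(\sqrt{\mu_+}-\sqrt{\mu_-})^2\le10\rho_\infty^2 .$$
If $M$ is independent of position, Theorem II.5 also gives $\rho_\infty\le\rho_c\le\bar\Delta$. ∎

## V. Examples with Straight Roads

The fabrics of Theorem III.2 bend sharply. The next two examples show that instability needs neither bending nor a nonconvex potential. In both, we identify $\mathbb R^2$ with $\mathbb C$ and take $\tilde h=0$ and $\mathcal L=\frac12|\dot q|^2$.

**Proposition V.1 (The threshold is attained).** Let $\sigma>0$ and $\psi=\frac\Lambda2|q|^2$. In the orthonormal frame $(u,iu)$, define
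$$M=\begin{pmatrix}1&-\sigma\\-\sigma&1+\sigma^2\end{pmatrix},\qquad A=\begin{pmatrix}1+\sigma^2&\sigma\\\sigma&1\end{pmatrix}.$$
Then $\mathcal L$ is this metric's own energy, and the skew is $\sigma$. Under scalar damping:

- for $\beta>\sigma\sqrt\Lambda$, every trajectory converges;
- for $\beta=\sigma\sqrt\Lambda$, there are circular orbits of every radius;
- for $\beta<\sigma\sqrt\Lambda$, exponentially growing spirals start arbitrarily close to rest at the origin.

*Proof.* We have $\mu=1$ and $\nu=1+\sigma^2$, so Theorem II.5 gives the first case. Rescale time so that $\Lambda=1$, and try $q(t)=q(0)e^{\lambda t}$ with $\lambda=x+iy$ and $R=|\lambda|^2$. In the moving frame, $q/s$ has coordinates $(x,-y)/R$, and $\ddot q/s$ has coordinates $(x,y)$. So (1) becomes
$$R(x+\beta)=\sigma y-(1+\sigma^2)x,\qquad Ry=y-\sigma x .$$
For $0\le k\le\sigma/(1+\sigma^2)$, these equations are solved by
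$$R=1-\sigma k,\quad y=\sqrt{\frac{R}{1+k^2}},\quad x=ky,\quad \beta=y\Big(\frac{\sigma-(1+\sigma^2)k}{R}-k\Big).$$
At $k=0$ we get $x=0$ and $\beta=\sigma$. At the other endpoint, $\beta<0$. So every $\beta\in(0,\sigma)$ occurs with $x>0$. ∎

The last example works against all damping matrices, with their strength now measured in the Euclidean operator norm.

**Theorem V.2 (Bounded damping can fail).** Let $0<a<b$, and put
$$\rho_1=\frac{b-a}{\sqrt{2(a+b)}}\ \ge\ \frac{\sqrt b-\sqrt a}{\sqrt2}.$$
There is a smooth metric $M(q)$ on $\mathbb R^2$, with the spectrum of $M^{-1}$ in $[a,b]$, for which the following hold under every damper with $\|M^{-1}B(t)\|\le\beta$.

1. If $\psi=\frac\Lambda2|q|^2$ and $\beta<\rho_1\sqrt\Lambda$, all trajectories from a nonempty open set of states are unbounded.
2. If $\psi=\frac14|q|^4$ and $\beta$ is any finite number, all trajectories from a nonempty open set of states escape to infinity in finite time.

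*Proof.* Choose $\vartheta$ with $\cos\vartheta=-\frac{b-a}{2(a+b)}$, and let $\zeta=\frac{a+b}2+\frac{b-a}2e^{i\vartheta}$. Then $|\zeta|=\frac{a+b}2$ and $2(|\zeta|-\operatorname{Re}\zeta)=\rho_1^2$. So $-\zeta$ has a square root $\lambda$ with $\operatorname{Re}\lambda=\rho_1/2$.

Let $\varphi(q)\in[0,1]$ be smooth, zero near the origin, and equal to $1$ for $|q|\ge1$. Define
$$A(q)y=\frac{a+b}2\,y+\frac{b-a}2\,\varphi(q)\,e^{i\vartheta}\frac{q^2}{|q|^2}\,\bar y .$$
The second term is a multiple of a reflection, so $A$ is symmetric with spectrum in $[a,b]$. For $|q|\ge1$ we have $Aq=\zeta q=-\lambda^2q$.

In both cases $g=\kappa q$, with $\kappa=\Lambda$ or $\kappa=|q|^2$. Put
$$W=\operatorname{Re}\big(\lambda q\,\bar{\dot q}\big),\qquad N=|\lambda q|\,|\dot q|\ge W .$$
Differentiating along (1) gives
$$\dot W\ge\frac{\rho_1}2\big(|\dot q|^2+\kappa|\lambda q|^2\big)-\beta N-C,$$
where the constant $C$ accounts for the disc $|q|<1$.

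In the first case, $\dot W\ge(\rho_1\sqrt\Lambda-\beta)W-C$. So $W$ grows exponentially from any sufficiently large value.

In the second case, Young's inequality gives $\frac{\rho_1}2(|\dot q|^2+|\lambda|^2|q|^4)\ge2cN^{4/3}$ for some $c>0$. Hence $\dot W\ge cN^{4/3}\ge cW^{4/3}$ whenever $W$ is large enough, and $W$ blows up in finite time. ∎

**Remark V.3.** Taking $a$ and $b$ near $1$ makes this metric arbitrarily close to the identity. So [1, Theorem IV.1] fails on $\mathbb R^2$ if its "finite" damping matrix is required to be bounded, as the damping is in [2]. The example does not exclude damping that grows without bound with the state. It also shows that Theorem II.5 needs its assumption of finite stiffness.

## VI. Conclusions

When a geometric fabric conserves the metric's own energy, the worst-case cost of choosing the metric freely is a scalar damping rate of exactly $\bar\sigma\sqrt\Lambda$. General damping matrices $B\preceq\beta M$ can lower that rate by at most a factor $1+\bar\sigma$. Both skew and stiffness are suprema of explicit local expressions, so a designer or learning system can trade them against damping.

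The lower bounds are worst-case statements, and a particular fabric and potential may need less damping. We have not determined the exact constant for general damping matrices, or the exact threshold for general pairs whose bounds in Corollary III.4 differ.
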